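# Almost global solutions of eikonal equations and perturbed distance functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a normed space of finite dimension $n\ge2$ whose norm is smooth and strictly convex. Let $S\subset X$ be closed with $\mathcal H^{n-1}(S)=0$, and let $u$ be differentiable with $\|\nabla u\|_*=1$ on $X\setminus S$. If the topological dimension of $S$ is less than $(n-1)/2$, we prove that $u$ is affine or that one of $\pm u$ is a convex perturbed distance function from $S$. For the Euclidean norm this bound is sharp for every $n\ge3$. If $S$ is totally disconnected, then $u$ is affine or a cone function, which extends a theorem of Caffarelli and Crandall. In Euclidean three-space we classify the solutions under the sole assumption $\mathcal H^2(S)=0$. Up to sign, the only further solutions are perturbed distance functions from an ellipse or a parabola.

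## 1. Introduction

Let $X$ be a real normed space of finite dimension $n\ge2$. Throughout, its norm $\|\cdot\|$ is assumed to be strictly convex and smooth, that is, differentiable away from the origin. Given a nonempty closed set $S\subset X$ and a lower semicontinuous function $J:S\to\mathbb R$, the perturbed distance function is
$$d_S^J(x):=\inf_{s\in S}\{\|x-s\|+J(s)\}.\tag{1.1}$$
It is the value function of an optimization problem introduced by Baranger [1]. Meng, Li and Yao [2] proved that its Fréchet subgradients at points outside $S$ have norm one, and that they persist along minimizing segments. In particular, if $u=d_S^J$ is differentiable outside $S$, then
$$\|\nabla u(x)\|_*=1\quad\text{for each }x\in X\setminus S.\tag{1.2}$$
We study the converse question: when $S$ is small, what are the solutions of (1.2)? No boundary values and no viscosity condition are imposed on $S$.

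If $S$ is empty, the solutions are affine; see [3] for recent results in Banach spaces. The work closest to ours is that of Caffarelli and Crandall [4]. They proved that, if $\mathcal H^1(S)=0$, every solution is affine or a cone function $c\pm\|x-a\|$. Their theorem covers the Euclidean norm and a class of other norms, including the $p$-norms. Their argument depends on the geometry of the unit ball, and they give a norm to which it does not apply.

Related rigidity theorems for the Euclidean norm, under kinetic conditions, appear in [5,6]. In $\mathbb R^3$ there are also classical solutions that are singular along two curves. Their level sets are pieces of Dupin cyclides and the curves are focal conics; see [7,8] for the theory of smooth surfaces whose focal sets are curves.

In the present paper we assume that $\mathcal H^{n-1}(S)=0$, which excludes folds along hypersurfaces, and we prove three results.

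- If $S$ is totally disconnected, every solution is affine or a cone function (Theorem 3.1, which also has a local form). Thus the conclusion of [4] holds for every smooth strictly convex norm, and for $n\ge3$ it holds for much larger sets $S$.
- If $S$ has topological dimension less than $(n-1)/2$, the non-affine solutions are, up to sign, the convex non-affine functions of the form (1.1) (Theorem 3.2). Both assumptions on $S$ hold if $\mathcal H^{\lfloor n/2\rfloor}(S)=0$. For the Euclidean norm and $n\ge3$, the conclusion fails for a set of dimension $\lfloor n/2\rfloor$.
- In Euclidean $\mathbb R^3$, with no further assumption on $S$, the classical focal conic solutions are the only additional ones (Theorem 4.1).

To our knowledge, these results are new for $n\geq 3$ even in the Euclidean case.

The main step is Proposition 3.1: a characteristic cannot pass from regular points through a singular point and back to regular points. We prove it by comparing $u$ with a perturbed distance function from a small disc. The comparison uses a discretization argument from optimal transport [9,10], which needs no Lipschitz bound on the direction of the characteristics. In Section 4 we also use Lorentz transformations, which were applied to focal conics in [11].

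## 2. Preliminaries

The dual norm is denoted by $\|\cdot\|_*$, and the derivative of the norm at a unit vector $e$ by $\nu(e)$. Closed and open balls are written $B(x,r)$ and $U(x,r)$. We write $\mathcal L^n$ for Lebesgue measure, $\mathcal H^m$ for Hausdorff measure and $\dim$ for topological dimension. The set of minimizers in (1.1) is $P_S^J(x)$. By [2, Proposition 4.1],
$$s\in P_S^J(x)\ \Longrightarrow\ s\in P_S^J(y)\quad\text{for each }y\in[s,x].\tag{2.1}$$

An *$m$-cell* is a homeomorphic image of $[0,1]^m$. A *continuum* is a compact connected set with more than one point. We use the following standard facts.

**(T1)** Let $A\subset X$ be nonempty. Then $\dim(A\times A)\le2\dim A$. If $\mathcal H^m(A)=0$ for an integer $m\ge1$, then $\dim A\le m-1$ [12]. In particular, $\mathcal H^1$-null sets are totally disconnected.

**(T2)** If $\mathcal H^2(A)=0$ and $g:A\to\mathbb R$ is locally Lipschitz, then $\mathcal H^1(g^{-1}(t))=0$ for almost every $t$ [13, 2.10.25].

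**(T3)** Let $D$ be an $m$-cell. If $Z\subset D\times\mathbb R^2$ is compact and has a nonempty convex fibre over each point of $D$, then $\dim Z\ge m$. Indeed, let $Z_0$ be the part of $Z$ over the boundary $\partial D$. The Vietoris–Begle theorem [14, Section 6.9] gives $\check H^m(Z,Z_0)\cong\check H^m(D,\partial D)\ne0$.

**(T4)** Each point of a continuum lies in arbitrarily small subcontinua. If $O$ is a connected subset of a 2-cell $D$ and $K$ is a component of $D\setminus O$, then $D\setminus K$ is connected. If a 2-cell is the union of two closed connected sets, their intersection is connected. See [15].

Let $G\subset X$ be open and convex, and let $u:G\to\mathbb R$ be nonexpansive. For $a\neq b$ we write $a\prec b$ if $u(b)-u(a)=\|b-a\|$. In that case $u$ increases at unit rate along $[a,b]$.

**Definition 2.1.** (a) A *ray* of $u$ is a maximal nondegenerate oriented line interval in $G$ along which $u$ increases at unit rate. Its initial and final points, when they exist in $G$, are its *source* and its *sink*.

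(b) The *regular set* $\Omega$ is the largest open subset of $G$ each of whose points is interior to a ray. The *singular set* is $\Sigma:=G\setminus\Omega$.

**Remark 2.1.** If $a\prec x\prec b$, then $x\in(a,b)$ by strict convexity. Hence a point interior to a ray lies on no other ray, and all sources and sinks belong to $\Sigma$. Moreover,
$$u(b)-\|b-z\|\le u(z)\le u(a)+\|z-a\|\quad\text{for each }z\in G,$$
with equality at $z=x$. So $u$ is differentiable at $x$, and $\nabla u(x)=\nu(e(x))$, where $e(x)$ is the unit direction of the ray through $x$.

A *solution* on an open set is a differentiable function with $\|\nabla u\|_*=1$ there. By Remark 2.1, $u$ is a solution on $\Omega$. The following converse is elementary; cf. [4].

**Lemma 2.1.** *Let $S\subset G$ be relatively closed with $\mathcal H^{n-1}(S)=0$. Then $G\setminus S$ is connected and dense in $G$. Each solution on $G\setminus S$ extends to a nonexpansive function on $G$ whose singular set is contained in $S$.*

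**Proof.** Let $x\in G\setminus S$. The radial projection of $S$ from $x$ is $\mathcal H^{n-1}$-null, so $[x,y]$ misses $S$ for almost every $y\in G$. This proves the first assertion. Together with the mean value theorem and continuity, it also shows that a solution $u$ is nonexpansive, and so extends to $G$.

Let $B(x,r)\subset G\setminus S$ and $0<\lambda<1$. Since $\|\nabla u\|_*>\lambda$, the function $u+\lambda\|\cdot-x\|$ attains its minimum over $B(x,r)$ on the boundary. Letting $\lambda\to1$, we find $a$ with $\|a-x\|=r$ and $a\prec x$. The same argument for $-u$ gives $b$ with $x\prec b$. Thus $G\setminus S\subset\Omega$. □

We identify a solution with its extension. For $x\in\Omega$, let $\tau^-(x)$ and $\tau^+(x)$ be the distances from $x$ to the source $a^-(x)$ and the sink $a^+(x)$ of its ray. The value is $+\infty$ if the endpoint does not exist.

**Lemma 2.2.** *The map $e$ is continuous on $\Omega$, and $\tau^\pm$ are upper semicontinuous on $\Omega$.*

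**Proof.** Let $B(x,2r)\subset\Omega$ and $x_k\to x$. Rays do not end in $\Omega$, so $x_k\prec x_k+re(x_k)$ for large $k$. Each cluster point $e'$ of $\{e(x_k)\}$ satisfies $x\prec x+re'$, and hence equals $e(x)$.

If $t>\tau^+(x)$ and $x+te(x)\in G$, then $u(x+te(x))<u(x)+t$. This inequality persists at nearby points $y$, and gives $\tau^+(y)<t$. The proof for $\tau^-$ is the same. □

**Definition 2.2.** A *section* is an $(n-1)$-cell $D\subset\Omega$ lying in a level set of a linear functional $\ell$ such that $\ell(e(y))>0$ for each $y\in D$.

Each regular point has arbitrarily small sections around it. Distinct points of a section lie on distinct rays.

## 3. Solutions in smooth strictly convex spaces

We begin with a property of the perturbed optimization problem: an $\mathcal H^{n-1}$-null set cannot block all minimizing segments that end in a ball.

**Lemma 3.1.** *Let $D$ be a nonempty compact subset of a hyperplane $H$, let $J:D\to\mathbb R$ be continuous, and let $V$ be a closed ball disjoint from $H$. Let $N$ be a compact set disjoint from $D\cup V$ with $\mathcal H^{n-1}(N)=0$. Then there exist $z\in V$ and $s\in P_D^J(z)$ such that $[s,z]\cap N=\emptyset$.*

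**Proof.** Choose an increasing sequence of nonempty finite sets $D_k$ with dense union in $D$. Then $d_k:=d^J_{D_k}$ converges uniformly to $d_D^J$. Let $s_k(z)\in P^J_{D_k}(z)$ be a Borel selection on $V$. For $0<t<1$ put
$$F_{k,t}(z):=(1-t)s_k(z)+tz.$$

We claim that $F_{k,t}$ is injective. Suppose that $F_{k,t}(z)=F_{k,t}(z')=m$, and write $s=s_k(z)$ and $s'=s_k(z')$. By (2.1), both $s$ and $s'$ are minimizers for $m$. Therefore
$$J(s')+\|z-s'\|\ge d_k(z)=d_k(m)+\|z-m\|=J(s')+\|m-s'\|+\|z-m\|.$$
Strict convexity gives $m\in[s',z]$. So $s$ and $s'$ lie on the line through $m$ and $z$, which meets $H$ only once. Hence $s=s'$ and $z=z'$.

The map $F_{k,t}$ is a homothety of ratio $t$ on each of finitely many Borel pieces. Since it is injective,
$$\mathcal L^n(F_{k,t}^{-1}(O))\le t^{-n}\mathcal L^n(O)\quad\text{for each open set }O.\tag{3.1}$$

We may assume that $N\neq\emptyset$. Put $L:=\operatorname{diam}(D\cup V)$, $\delta:=\operatorname{dist}(N,D\cup V)$ and $t_0:=\delta/(2L)$. For $y\in N$ and $0<\rho<\delta/4$, let $E$ be the set of $z\in V$ for which $[s_k(z),z]$ meets $U(y,\rho)$. If $z\in E$, then $F_{k,t}(z)\in U(y,2\rho)$ for all $t$ in a subinterval of $[t_0,1)$ of length at least $\rho/L$. By Fubini's theorem and (3.1),
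$$\mathcal L^n(E)\le\frac L\rho\,t_0^{-n}\mathcal L^n(U(y,2\rho))=M\rho^{n-1},\tag{3.2}$$
where $M$ does not depend on $k$, $y$ or $\rho$.

Cover $N$ by finitely many such balls $U(y_i,\rho_i)$ with $M\sum_i\rho_i^{n-1}<\mathcal L^n(V)$. By (3.2), for each $k$ there is $z_k\in V$ such that $[s_k(z_k),z_k]$ misses all these open balls. Any cluster point $(z,s)$ of $\{(z_k,s_k(z_k))\}$ has the required properties. □

**Proposition 3.1.** *Let $u:G\to\mathbb R$ be nonexpansive with $\mathcal H^{n-1}(\Sigma)=0$. If $x,x'\in\Omega$ and $x\prec x'$, then $[x,x']\subset\Omega$.*

**Proof.** Take a section $D$ that is a closed ball centred at $x$ in a hyperplane $\{\ell=\ell(x)\}$, and put $J:=u|_D$. Let $O$ be the set of $z\in G$ such that $\ell(z)>\ell(x)$ and $P_D^J(z)$ lies in the relative interior of $D$. Since $D$ is compact and $P_D^J$ has closed graph, $O$ is open.

Let $z\in(x,x')$. Then $d_D^J(z)=u(z)$, so each $s\in P_D^J(z)$ satisfies $s\prec z$. As $z$ lies on only one ray, $s=x$. Thus $(x,x')\subset O$.

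Next we show that
$$\frac{z-s}{\|z-s\|}=e(s)\quad\text{for each }z\in O\text{ and }s\in P_D^J(z).\tag{3.3}$$
Denote the left side by $e'$, and write $e=e(s)$. The first-order condition at $s$ gives $\nu(e)-\nu(e')=\lambda\ell$ for some $\lambda\in\mathbb R$. Evaluating at $e$ and at $e'$, we get
$$\lambda\ell(e)=1-\langle\nu(e'),e\rangle\ge0,\qquad \lambda\ell(e')=\langle\nu(e),e'\rangle-1\le0.$$
Both $\ell(e)$ and $\ell(e')$ are positive, so $\lambda=0$. Hence $\langle\nu(e'),e\rangle=1$, and strict convexity yields (3.3).

Let $V\subset O\cap\Omega$ be any closed ball. Apply Lemma 3.1 with $N:=\Sigma\cap\operatorname{co}(D\cup V)$. We obtain $z\in V$ and $s\in P_D^J(z)$ with $[s,z]\subset\Omega$. By (3.3), the ray through $s$ runs along this segment. It cannot end in $\Omega$, so $s\prec z$.

Since $\Omega$ is dense, the set of $z\in O$ with $s\prec z$ for some $s\in D$ is dense in $O$. It is also closed in $O$, and therefore equals $O$.

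Apply the same argument to $-u$ at $x'$. It gives an open set $O'\supset(x,x')$ such that each $z\in O'$ satisfies $z\prec s'$ for some $s'$. Every point of $O\cap O'$ is then interior to a ray. Hence $(x,x')\subset O\cap O'\subset\Omega$. □

**Lemma 3.2.** *Let $u:X\to\mathbb R$ be nonexpansive, and let $S\supset\Sigma$ be closed with $\mathcal H^{n-1}(S)=0$. Suppose that no ray meeting $\Omega$ is bounded. Then either $u$ is affine, or $S\ne\emptyset$ and one of $\pm u$ is convex and equals $d_S^J$, where $J$ is its restriction to $S$.*

**Proof.** Put $\Omega^\pm:=\{x\in\Omega\mid\tau^\pm(x)=+\infty\}$, so that $\Omega=\Omega^+\cup\Omega^-$. For $x\in\Omega^+$ and $z\in X$ we have
$$u(z)\ge u(x)+t-\|te(x)+x-z\|\ \longrightarrow\ u(x)+\langle\nabla u(x),z-x\rangle\quad(t\to+\infty).$$
Thus the tangent affine function at a point of $\Omega^+$ is a minorant of $u$. Similarly, the tangent affine function at a point of $\Omega^-$ is a majorant.

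An affine minorant and an affine majorant have the same slope. So if both $\Omega^+$ and $\Omega^-$ are nonempty, $\nabla u$ is constant on the dense connected set $\Omega$, and $u$ is affine.

Otherwise we may assume, changing the sign of $u$, that $\Omega^-=\emptyset$. Then $u$ is the supremum of its tangent affine functions, so it is convex. Each $x\in\Omega$ has a source $a^-(x)\in S$, whence $u(x)\ge d_S^J(x)$. The reverse inequality holds because $u$ is nonexpansive. By density, $u=d_S^J$. □

We can now treat totally disconnected singular sets.

**Theorem 3.1.** *Let $G\subset X$ be open and convex. Let $S\subset G$ be relatively closed and totally disconnected, with $\mathcal H^{n-1}(S)=0$, and let $u$ be a solution on $G\setminus S$. Then either $u$ is a solution on all of $G$, or $u=c\pm\|\cdot-a\|$ for some $c\in\mathbb R$ and $a\in S$. In particular, if $G=X$, then $u$ is affine or a cone function.*

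**Proof.** The set $\Sigma$ contains no segment. By Proposition 3.1, a ray that meets $\Omega$ therefore meets $\Sigma$ only at its endpoints.

The set $\Omega':=\{x\in\Omega\mid\tau^+(x)<+\infty\}$ is open by Lemma 2.2. Let $x_k\to x$ in $\Omega'$. By the same lemma, $\{a^+(x_k)\}$ is bounded and its cluster points lie in $[x,a^+(x)]$. They also lie in $\Sigma$, so they all equal $a^+(x)$. Thus $a^+:\Omega'\to\Sigma$ is continuous, and hence locally constant.

Suppose that $\Omega'\ne\emptyset$, and let $a$ be a value of $a^+$. The set
$$\{x\in\Omega'\mid a^+(x)=a\}=\{x\in\Omega\mid x\prec a\}$$
is open and closed in $\Omega$. Since $\Omega$ is connected and dense, $u=u(a)-\|\cdot-a\|$ on $G$. In the same way, if a ray meeting $\Omega$ has a source $a$, then $u=u(a)+\|\cdot-a\|$.

It remains to consider the case where no ray meeting $\Omega$ has an endpoint in $G$. Let $B(z,2r)\subset G$, and choose $x_k\in\Omega$ with $x_k\to z$ and $e(x_k)\to e$. Then $z-re\prec z+re$. Hence $\Omega=G$. When $G=X$, Lemma 3.2, applied with the empty set in place of $S$, shows that $u$ is affine. □

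For larger singular sets, perturbed distance functions take the place of cones.

**Theorem 3.2.** *Let $S\subset X$ be nonempty and closed, with*
$$\mathcal H^{n-1}(S)=0\quad\text{and}\quad\dim S<\frac{n-1}2.\tag{3.4}$$
*A continuous function $u:X\to\mathbb R$ is a solution on $X\setminus S$ if and only if one of the following holds.*

*(a) $u$ is affine and its slope has norm one.*

*(b) One of $\pm u$ is convex and equals $d_S^J$ for some continuous $J:S\to\mathbb R$.*

**Proof.** Suppose that $d_S^J$ is convex and let $x\notin S$. By [2, Proposition 3.1], the subdifferential at $x$ lies in the dual unit sphere. It is nonempty and convex, and the dual norm is strictly convex. So it is a singleton, and $d_S^J$ is a solution on $X\setminus S$. This proves sufficiency.

Conversely, let $u$ be a solution. By Lemmas 2.1 and 3.2, it suffices to show that no ray meeting $\Omega$ is bounded. Suppose otherwise. By Lemma 2.2, there is a section $D$ on which $\tau^-$ and $\tau^+$ are bounded. Define
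$$Z:=\{(y,s,t)\in D\times(0,\infty)^2\mid y-se(y)\in\Sigma,\ y+te(y)\in\Sigma,\ y-se(y)\prec y+te(y)\}.$$
This set is compact, because $e$ is continuous, $\tau^\pm$ are bounded on $D$, and $D$ is at positive distance from the closed set $\Sigma$.

By Proposition 3.1, the ray through $y\in D$ meets $\Sigma$ in two closed intervals, possibly degenerate, one containing its source and the other its sink. So the fibre of $Z$ over $y$ is a product of two nonempty intervals. By (T3), $\dim Z\ge n-1$.

The map $(y,s,t)\mapsto(y-se(y),y+te(y))$ from $Z$ to $S\times S$ is continuous. It is injective, because the segment joining these two points crosses the hyperplane of $D$ only at $y$. Hence it is an embedding, and (T1) gives
$$n-1\le\dim Z\le\dim(S\times S)\le2\dim S.$$
This contradicts (3.4). □

By (T1), we obtain the following statement in terms of Hausdorff measure alone.

**Corollary 3.1.** *Let $S\subset X$ be closed and let $u$ be a solution on $X\setminus S$. If $\mathcal H^{\lfloor n/2\rfloor}(S)=0$, then $u$ is convex or concave. If $\mathcal H^1(S)=0$, then $u$ is affine or a cone function.*

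**Corollary 3.2.** *Let $S$ be as in Theorem 3.2, and let $J:S\to\mathbb R$ be lower semicontinuous and bounded below. The limiting subdifferential of $d_S^J$ is a singleton at every point outside $S$ if and only if $d_S^J$ is convex.*

**Proof.** A Lipschitz function on $X$ is differentiable wherever its limiting subdifferential is a singleton [16, Theorem 9.18]. If this holds outside $S$, then $d_S^J$ is a solution there by [2, Proposition 3.1]. It is nonconstant and bounded below, so it is not concave. By Theorem 3.2 it is convex. The converse follows from the first paragraph of the proof of that theorem. □

**Remark 3.1.** (a) The dimension bound in (3.4) is sharp. Let $X=\mathbb R^n$ be Euclidean, $n\ge3$, and let $k=\lfloor n/2\rfloor$. The distance to the unit sphere of $\mathbb R^{k+1}\times\{0\}$ is neither convex nor concave. It is a solution outside the union of that sphere and $\{0\}\times\mathbb R^{n-k-1}$. This union is $\mathcal H^{n-1}$-null and has dimension $k$, the least integer excluded by (3.4).

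(b) The perturbation $J$ is needed. For $0<\alpha<1$, the function $\sqrt{1-\alpha^2}\,(x_1^2+\dots+x_{n-1}^2)^{1/2}+\alpha x_n$ is a Euclidean solution outside a line. It is unbounded above and below, so it is not of the form $c\pm\operatorname{dist}(\cdot,A)$.

(c) Smoothness of the norm is needed. If the dual unit sphere contains a segment $[p,q]$ with $p\ne q$, then $\frac12\langle p+q,x\rangle+\frac12\sin\langle p-q,x\rangle$ is a solution on all of $X$. We do not know whether strict convexity, or the condition $\mathcal H^{n-1}(S)=0$, can be removed from Theorems 3.1 and 3.2.

## 4. Solutions in Euclidean three-space

In this section $X=G=\mathbb R^3$, with the Euclidean norm $|\cdot|$. We determine the solutions that have a bounded ray meeting the regular set.

**Definition 4.1.** Let $0\le\epsilon\le1$ and $p>0$, and put
$$C:=\{x\mid x_3=0,\ x_2^2+2px_1+(1-\epsilon^2)x_1^2=0\},\qquad J(x):=\epsilon x_1.$$
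A *focal conic function* is a function obtained from $d_C^J$ by an isometry of $\mathbb R^3$ and the addition of a constant.

Thus $C$ is an ellipse or a parabola of eccentricity $\epsilon$.

On $\mathbb R^3\times\mathbb R$ consider the form $Q(x,t):=|x|^2-t^2$, and write $\hat x:=(x,u(x))$. Then $u$ is nonexpansive if and only if $Q(\hat x-\hat y)\ge0$ for all $x,y$. Equality holds for $x\ne y$ exactly when $x$ and $y$ lie on a common ray. By a *Lorentz map* we mean an affine map whose linear part preserves $Q$ and the time orientation.

**Remark 4.1.** A Lorentz map is a composition of translations, orthogonal maps of $\mathbb R^3$ and a boost
$$(x,t)\mapsto(\gamma(x_1-\beta t),x_2,x_3,\gamma(t-\beta x_1)),\qquad|\beta|<1,\quad\gamma=(1-\beta^2)^{-1/2}.$$
If $u$ is nonexpansive, then $x\mapsto(\gamma(x_1-\beta u(x)),x_2,x_3)$ is a bi-Lipschitz homeomorphism of $\mathbb R^3$. So a Lorentz map carries the graph of $u$ to the graph of a nonexpansive function on $\mathbb R^3$. It carries rays to rays and preserves the condition $\mathcal H^2(\Sigma)=0$.

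We use two model functions $v$, each with two curves $C^-$ and $C^+$.

**(I)** $C^-$ is the circle $\{x_3=0,\ x_1^2+x_2^2=R^2\}$, $C^+$ is the $x_3$-axis, and $v$ is the distance to $C^-$.

**(II)** For $p>0$,
$$C^-=\Big\{\Big(s,0,-\frac{s^2}{2p}\Big)\ \Big|\ s\in\mathbb R\Big\},\qquad C^+=\Big\{\Big(0,r,\frac{r^2-p^2}{2p}\Big)\ \Big|\ r\in\mathbb R\Big\},$$
and $v=d^J_{C^-}$ with $J(x)=x_3$.

In (II), the points with parameters $s$ and $r$ are at distance $(r^2+s^2+p^2)/(2p)$. So in both models every $a\in C^-$ is a minimizer for every $b\in C^+$. By (2.1), all the segments $[a,b]$ are rays of $v$.

The map $(a,b,\lambda)\mapsto(1-\lambda)a+\lambda b$ is a diffeomorphism of $C^-\times C^+\times(0,1)$ onto an open set $W$. In (I), $W=\{0<x_1^2+x_2^2<R^2\}$. In (II), the map is given by
$$x_1=(1-\lambda)s,\qquad x_2=\lambda r,\qquad 2px_3=\frac{x_2^2}{\lambda}-\frac{x_1^2}{1-\lambda}-\lambda p^2.\tag{4.1}$$
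For fixed $x_1,x_2$, the last expression has negative derivative in $\lambda$, and it takes all real values if $x_1x_2\ne0$. This proves the assertion and shows that $W$ is dense in (II).

By (4.1), the complement of $W$ in (II) consists of the vertical half-lines going up from $C^-$ and down from $C^+$. These are limits of segments $[a,b]$, and hence are rays. So in both models $v$ is a solution outside $C^-\cup C^+$.

We also need the following property of the models.

**(P)** For each $\xi\in\mathbb R^4$, every local minimum of $c\mapsto Q(\xi-(c,v(c)))$ on $C^-$, or on $C^+$, is a global minimum on that curve.

Indeed, in a suitable parameter $s$ this function is a linear combination of $1,\cos s,\sin s$, or of $1,\cosh s,\sinh s$, or of $1,s,s^2$.

**Remark 4.2.** Model (II) is the focal conic function with $\epsilon=1$. The Lorentz images of model (I) are exactly the focal conic functions with $\epsilon<1$. To see this, note that every point lies on a ray starting from the circle. So a Lorentz image of (I) equals $d_C^J$, where the graph of $J$ over $C$ is the image of the circle. This image is an arbitrary circle in a plane on whose directions $Q$ is positive definite. After an isometry of $\mathbb R^3$ and a translation, such a plane is $\{x_3=0,\ t=\epsilon x_1\}$ with $0\le\epsilon<1$. There $Q=(1-\epsilon^2)x_1^2+x_2^2$, which gives Definition 4.1.

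In the next three lemmas, $u:\mathbb R^3\to\mathbb R$ is nonexpansive and $\mathcal H^2(\Sigma)=0$. A *source continuum* in a section is a continuum on which $a^-$ is defined and constant. A *sink continuum* is defined in the same way with $a^+$.

**Lemma 4.1.** *Let $D$ be a section on which $\tau^-$ is finite. For $i=1,2$, let $y_i$ belong to a continuum $K_i\subset D$ such that $a^-|_{K_i}$ is continuous at $y_i$. Suppose that $a^-(y_1)\ne a^-(y_2)$. Then there is a linear functional $\ell$ with $\ell(a^-(y_1))\neq\ell(a^-(y_2))$ and the following property. For almost every $t$ between these two values, some source continuum on which $\ell\circ a^-=t$ separates $y_1$ from $y_2$ in $D$.*

**Proof.** Boundaries and interiors are taken relative to $D$. By perturbing the functional in Definition 2.2, choose $\ell$ positive on $e(D)$ such that $\varphi:=\ell\circ a^-$ has different values at $y_1$ and $y_2$. Say $\varphi(y_1)<\varphi(y_2)$. By Lemma 2.2, $a^-$ is bounded on $D$ and $\varphi$ is lower semicontinuous.

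By (T1) and (T2), the set $\Sigma_t:=\Sigma\cap\{\ell=t\}$ is totally disconnected for almost every $t$. Fix such a $t\in(\varphi(y_1),\varphi(y_2))$. Let $\pi(y)$ be the point of the line $y+\mathbb Re(y)$ at which $\ell=t$. The map $\pi$ is continuous on $D$.

Let $y$ be a boundary point of the open set $\{\varphi>t\}$. Then $\varphi(y)\le t$. Choose $z_k\to y$ with $\varphi(z_k)>t$ and $a^-(z_k)\to a'$. We have $a'\in\Sigma$, $a'\prec y$ and $\ell(a')\ge t$. By Proposition 3.1, $[a^-(y),a']\subset\Sigma$. This segment contains $\pi(y)$. Thus
$$\pi(y)\in\Sigma_t\ \text{ and }\ \pi(y)\prec y\quad\text{for each }y\in\operatorname{bd}\{\varphi>t\}.\tag{4.2}$$

Let $O$ be the component of $\{\varphi>t\}$ containing $y_2$, and let $K$ be the component of $D\setminus O$ containing $y_1$. By (T4), $\varphi<t$ on some subcontinuum of $K_1$ through $y_1$, so $K$ has more than one point. Again by (T4), the set
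$$E:=\operatorname{bd}K=K\cap\overline{D\setminus K}$$
is connected. It has more than one point, because no point disconnects $D$. Since $D$ is locally connected, $E\subset\operatorname{bd}O\subset\operatorname{bd}\{\varphi>t\}$.

By (4.2), $\pi$ has a constant value $a$ on $E$, and $a\prec y$ for all $y\in E$. The point $a$ lies on several rays, so it is the source of each of them. Hence $E$ is a source continuum on which $\varphi=t$. In particular $y_1\notin E$. So $y_1\in\operatorname{int}K$ while $y_2\notin K$, and $E$ separates these two points. □

Applying Lemma 4.1 to $-u$ gives the corresponding statement for sinks.

**Lemma 4.2.** *Suppose that some ray meeting $\Omega$ is bounded. Then, after a possible change of sign and a Lorentz map, $u$ agrees with one of the models $v$ on a nonempty open subset of $W$. In case (II), an isometry of $\mathbb R^3$ and the addition of a constant suffice.*

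**Proof.** Choose a section $D$ on which $\tau^\pm$ are bounded. Since $\tau^\pm$ are semicontinuous, the restriction of $a^\pm$ to any compact subset of $D$ has a dense set of continuity points.

*Step 1. Two source continua that meet two sink continua.* The map $a^-$ takes at least two values at its continuity points. Otherwise, by density, there is a point $a$ with $a\prec y$ for all $y\in D$. The central projection from $a$ is then a Lipschitz map of $a^+(D)\subset\Sigma$ onto $D$, which contradicts $\mathcal H^2(\Sigma)=0$.

Lemma 4.1, with $K_1=K_2=D$, now gives uncountably many source continua with distinct sources. The compact subsets of $D$ form a separable space in the Hausdorff metric. So one of these continua, say $E_1$, is a limit of others.

The map $a^+$ is injective on $E_1$, because a bounded ray is determined by its endpoints. Choose two distinct continuity points $y_1,y_2$ of $a^+|_{E_1}$. Lemma 4.1 gives sink continua $F_1,F_2$ with distinct sinks, each separating $y_1$ from $y_2$. Choose another source continuum $E_2$ from our family, so close to $E_1$ that it meets the components of $y_1$ and $y_2$ in $D\setminus(F_1\cup F_2)$. Then each $E_i$ meets each $F_j$.

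*Step 2. A product of sources and sinks.* Apply Lemma 4.1 with $K_i=E_i$. The resulting source continua are disjoint from $E_1$ and $E_2$, and hence separate them. Let $A^-$ be the set of their sources. In the same way we obtain sink continua separating $F_1$ from $F_2$, with a set $A^+$ of sinks. Each of $A^\pm$ is bounded, and its image under some linear functional contains almost every point of an interval.

Each of these source continua meets $F_1$ and $F_2$, since $F_j$ joins $E_1$ to $E_2$. It therefore meets each of these sink continua. Consequently
$$a\prec b\ \text{ and }\ Q(\hat a-\hat b)=0\quad\text{for each }a\in A^-,\ b\in A^+.\tag{4.3}$$

*Step 3. The conics.* Let $\hat A^\pm$ be the lifts of $A^\pm$ to the graph, and let $L^\pm$ be the direction spaces of their affine hulls. Two distinct sources never lie on a common ray, so $Q$ is positive on nonzero differences of points of $\hat A^-$. Hence $Q(\cdot-\hat b)$ has at most two zeros on a line through two such points. By (4.3), $\hat A^-$ is not contained in a line. The same holds for $\hat A^+$.

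Taking differences in (4.3) shows that $L^-$ and $L^+$ are $Q$-orthogonal. So both are planes, and each is the orthogonal complement of the other.

Suppose first that $Q$ is nondegenerate on $L^-$. The two affine hulls then meet in one point, which we take as the origin. The form $Q$ is positive definite on one of the two planes. Changing the sign of $u$ if necessary, we may assume that this plane is $L^-$. By (4.3), $Q(\hat a)=R^2=-Q(\hat b)$ for a constant $R>0$. After a Lorentz map, $L^-=\{x_3=t=0\}$. Then $A^\pm\subset C^\pm$ and $u=v$ on $A^-\cup A^+$, for model (I).

Suppose next that $Q$ is degenerate on $L^-$. Then $L^-\cap L^+$ is a null line. After a rotation of $\mathbb R^3$, it is spanned by $\kappa=(0,0,1,1)$, and
$$L^-=\operatorname{span}\{(1,0,0,0),\kappa\},\qquad L^+=\operatorname{span}\{(0,1,0,0),\kappa\}.$$
After a translation, $x_2=0$ and $t=x_3$ on $\hat A^-$, while $x_1=0$ and $t=x_3+p$ on $\hat A^+$. Here $p\ge0$, because $a\prec b$. Now (4.3) reads
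$$a_1^2+2pa_3=p^2+2pb_3-b_2^2.$$
Both sides are therefore constant. If $p=0$, then $a_1=0$ on $A^-$ and $\hat A^-$ lies in a line, which is impossible. So $p>0$, and a translation along $\kappa$ makes the constant zero. Then $A^\pm\subset C^\pm$ and $u=v$ on $A^-\cup A^+$, for model (II).

In both cases, the closure of $\hat A^\pm$ is a compact subset of a conic, and its image under some affine function contains an interval. This function is strictly monotone on each of finitely many arcs covering the conic. So the closure contains an arc. Thus $u=v$ on an arc of $C^-$ and on an arc of $C^+$. Since $u$ is nonexpansive, $u=v$ on all segments joining these arcs. These segments cover a nonempty open subset of $W$. □

**Lemma 4.3.** *If $u$ agrees with a model $v$ on a nonempty open subset of $W$, then $u=v$.*

**Proof.** Let $O$ be the interior of $\{u=v\}$. Call an open set $V$ a *fan* if there is a smooth surjective submersion
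$$(\sigma,\theta):V\to C^-\times\Theta,$$
where $\Theta$ is a line or a circle, such that the fibre over $(c,\vartheta)$ is the interior of a ray of $v$ with source $c$. The set $W$ is a fan, with $\Theta$ parametrizing $C^+$. In model (I), $\mathbb R^3\setminus(C^-\cup C^+)$ is also a fan, with $\theta$ the polar angle about $\sigma$ in the meridian half-plane.

Let $V$ be a fan. The rays of $V$ that meet $O$ correspond to an open subset of $C^-\times\Theta$. Those whose interiors meet $\Sigma$ correspond to a null set. If a ray of $V$ meets $O$ and its interior misses $\Sigma$, then $u=v$ along it, because rays of $u$ end only in $\Sigma$. By continuity, $O\cap V$ is a union of whole fibres of $(\sigma,\theta)$. For $y\in O\cap V$, it follows that $u=v$ on $C^-$ near $\sigma(y)$. Also, several rays of $u$ leave $\sigma(y)$, so $a^-(y)=\sigma(y)$.

We claim that
$$\sigma^{-1}(c_0)\cap O\ne\emptyset\ \text{ and }\ \mathcal H^1(\sigma^{-1}(c_0)\cap\Sigma)=0\quad\Longrightarrow\quad\sigma^{-1}(c_0)\subset O.\tag{4.4}$$
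Let $\Theta_0$ be the set of $\vartheta$ for which the fibre over $(c_0,\vartheta)$ lies in $O$. It is nonempty and open, so it suffices to show that it is closed.

Let $\vartheta_0\in\overline{\Theta_0}$. By continuity, $u=v$ on the fibre over $(c_0,\vartheta_0)$. By the assumption in (4.4), this fibre contains a point $x_0\in\Omega$, and $a^-(x_0)=c_0$. Choose a small section $D\subset V$ around $x_0$ on which $\tau^-$ is finite. We may arrange that $(\sigma,\theta)$ identifies $D$ with $I\times I'$, where $I$ and $I'$ are closed arcs around $c_0$ and $\vartheta_0$. There are $\vartheta_1\in I'\cap\Theta_0$ and an open arc $I_0\subset I$ around $c_0$ with $I_0\times\{\vartheta_1\}\subset O$.

Take distinct $c_1,c_2\in I_0$. Lemma 4.1 gives a source continuum $E$ separating $(c_1,\vartheta_1)$ from $(c_2,\vartheta_1)$. It meets the arc of $I_0\times\{\vartheta_1\}$ joining these points. So its source is a point $c\in I_0$ between $c_1$ and $c_2$.

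Let $y\in E$. Since $u=v$ on $I_0$, the function $c'\mapsto Q(\hat y-(c',v(c')))$ has the local minimum $0$ at $c$. By (P), it is nonnegative on $C^-$. Evaluating it at $\sigma(y)$ gives
$$u(y)\le v(\sigma(y))+|y-\sigma(y)|=v(y)\le v(c)+|y-c|=u(y).$$
So $c$ lies on the ray of $v$ through $y$, which means that $\sigma(y)=c$. Hence $E\subset\{c\}\times I'$. As $E$ separates $D$, we must have $E=\{c\}\times I'$.

The points $c$ obtained in this way are dense in $I_0$. By continuity, $u=v$ on $[\sigma(y),y]$ for every $y\in I_0\times I'$. Therefore the fibre over $(c_0,\vartheta_0)$ meets $O$, and $\vartheta_0\in\Theta_0$. This proves (4.4).

By (T2), the second assumption in (4.4) holds for almost every $c_0$. Take $V=W$. The set $\sigma(O\cap W)$ is nonempty and open, so (4.4) applies to some $c_0$. Passing to the sinks of the rays from $c_0$, we get $u=v$ on $C^+$. The same argument, applied to $-u$ and $-v$ with $C^+$ in place of $C^-$, gives $u=v$ on $C^-$. Hence $u=v$ on $W$.

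In model (II) this finishes the proof, since $W$ is dense. In model (I), take $V=\mathbb R^3\setminus(C^-\cup C^+)$. Every set $\sigma^{-1}(c_0)$ meets $W\subset O$. By (4.4), $u=v$ on a dense set, and hence everywhere. □

We arrive at the classification in three dimensions.

**Theorem 4.1.** *Let $\mathbb R^3$ carry the Euclidean norm, let $S\subset\mathbb R^3$ be closed with $\mathcal H^2(S)=0$, and let $u$ be a solution on $\mathbb R^3\setminus S$. Then one of the following holds.*

*(a) $u$ is affine.*

*(b) One of $\pm u$ is convex and equals $d_S^J$ for some continuous $J:S\to\mathbb R$.*

*(c) One of $\pm u$ is a focal conic function.*

*Conversely, each function as in (b) is a solution outside $S$, and each focal conic function is a solution outside the union of two smooth curves.*

**Proof.** By Lemma 2.1, $u$ is nonexpansive and $\Sigma\subset S$. If no ray meeting $\Omega$ is bounded, Lemma 3.2 gives (a) or (b). Otherwise, Lemmas 4.2 and 4.3, together with Remarks 4.1 and 4.2, give (c).

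The converse for (b) is the first paragraph of the proof of Theorem 3.2, which does not use (3.4). The converse for (c) follows from Remarks 4.1 and 4.2, since each model is a solution outside $C^-\cup C^+$. □

## References

[1] J. Baranger, Existence de solutions pour des problèmes d'optimisation non convexe, J. Math. Pures Appl. 52 (1973) 377–405.

[2] L. Meng, C. Li, J.-C. Yao, Limiting subdifferentials of perturbed distance functions in Banach spaces, Nonlinear Anal. 75 (2012) 1483–1495.

[3] T.M. Lê, S. Tapia-García, Sharp regularity results for eikonal equations in Banach spaces, arXiv:2609.20145, 2026.

[4] L.A. Caffarelli, M.G. Crandall, Distance functions and almost global solutions of eikonal equations, Comm. Partial Differential Equations 35 (2010) 391–414.

[5] P.-E. Jabin, F. Otto, B. Perthame, Line-energy Ginzburg–Landau models: zero-energy states, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 1 (2002) 187–202.

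[6] P. Bochard, P. Pegon, Kinetic selection principle for curl-free vector fields of unit norm, Comm. Partial Differential Equations 42 (2017) 1375–1402.

[7] J.C. Maxwell, On the cyclide, Quart. J. Pure Appl. Math. 9 (1868) 111–126.

[8] T.E. Cecil, Lie Sphere Geometry, second ed., Springer, New York, 2008.

[9] S. Bianchini, M. Gloyer, On the Euler–Lagrange equation for a variational problem: the general case II, Math. Z. 265 (2010) 889–923.

[10] L. Caravenna, A proof of Sud
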